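# Optimal type II errors in nonparametric analysis of covariance

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how small the type II error of a test for the equality of $k$ regression curves can be at fixed alternatives, when the errors are heteroscedastic with unknown light-tailed laws. The best test built for one alternative has type II error $\exp\{-D_N+O(\sqrt N)\}$, with an explicit exponent $D_N$. We construct a single test with error $\exp\{-D_N+O(R_N)\}$ at all regular alternatives of smoothness $s$ on $[0,1]^d$. Here $R_N$ equals $\sqrt N$, $\sqrt N\log N$ or $N^{d/(2s+d)}$ according as $s>d/2$, $s=d/2$ or $s<d/2$, and this order cannot be improved. Given bounds for the variances and for the norm of the common curve, the test keeps its level for every sample size and every design.

For two samples with regular, possibly different, univariate designs and sub-Gaussian errors we find the exact asymptotic minimax value of the second term. A bootstrap test attains it within any factor $1+\eta$, without knowledge of the variance functions or the error laws. We also determine the optimal exponent for random designs, and show in a normal model that two standard kernel tests miss the optimal second term.

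AMS Classification: Primary 62G10; secondary 62G20, 60F10

Keywords and Phrases: Comparison of regression curves, fixed alternatives, Hodges–Lehmann efficiency, heteroscedasticity, large deviations, bootstrap.

## 1 Introduction

Consider independent observations from $k$ groups,

$$Y_{ij}=g_i(t_{ij})+\sigma_i(t_{ij})\varepsilon_{ij},\qquad i=1,\dots,k;\ j=1,\dots,n_i, \tag{1.1}$$

with design points $t_{ij}\in[0,1]^d$ and total sample size $N=\sum n_i$. The errors have mean 0 and variance 1. Their laws are unknown and may change with the group and the design point. We study tests of the hypothesis

$$g_1=\dots=g_k. \tag{1.2}$$

Many such tests are available [see e.g. Hall and Hart (1990), Delgado (1993), Young and Bowman (1995), Neumeyer and Dette (2003)]. Nonparametric tests are usually compared at alternatives which approach the hypothesis [see Ingster and Suslina (2003), Guerre and Lavergne (2005) or, for (1.2), arXiv:2612.25940]. Dette and Neumeyer (2001) emphasized the type II error at *fixed* alternatives. They proved central limit theorems for three kernel statistics at such alternatives, derived an approximation of the power, and chose a weight function which maximizes this approximation.

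Their work raises a question which central limit theorems cannot answer, because acceptance at a fixed alternative is a large deviation. How small can the type II error be, and how close can one test come to this bound at all alternatives simultaneously?

The leading term of the answer is of a classical kind, going back to Stein's lemma [Chernoff (1956)] and information projections [Csiszár (1975)]. Tests with the best exponent at every alternative are known for multinomial models, moment conditions and the comparison of distributions [Hoeffding (1965), Kitamura (2001), Canay and Otsu (2012), Zhu et al. (2021)]. At a fixed level, however, very many tests share the best exponent [Kallenberg and Kourouklis (1992)]. The cost of not knowing the alternative appears only in the next term. This term is of order $\sqrt N$ for simple hypotheses [Strassen (1962)] and for composite alternatives on a finite alphabet [Watanabe (2018), Harsha, Ravi and Koch (2022)]. We know of no earlier determination of its minimax value in nonparametric regression.

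In Section 2 we determine this term. Theorem 2.1 gives a test which attains its minimax order for arbitrary designs. The order changes at smoothness $d/2$. Theorem 2.3 gives the exact value for two samples and the designs of Dette and Neumeyer (2001), and shows that no knowledge of the variance functions or error laws is needed to approach it. We then treat general families of alternatives and random designs. Section 3 compares the bounds with two kernel tests, and the proofs are in the appendix of Section 4. All results on the type II error require exponential moments. We make no claim about power in small samples.

## 2 The smallest type II error

Fix $\alpha\in(0,1)$, a convex set $\mathcal G$ of functions on $[0,1]^d$ and a constant $\bar\sigma$. Let $H_0$ be the set of product laws of $Y=(Y_{ij})$ with $EY_{ij}=g(t_{ij})$ for some $g\in\mathcal G$ and $\operatorname{Var}Y_{ij}\le\bar\sigma^2$. A test $\phi$ has level $\alpha$ if $E_Q\phi\le\alpha$ for all $Q\in H_0$. Its type II error is $\beta(\phi,P)=E_P(1-\phi)$. We identify $g$ with the vector $(g(t_{ij}))\in\mathbb R^N$ and write $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ for the Euclidean inner product and norm.

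For a product law $P$ put $\Lambda_{ij}(u)=\log E_Pe^{uY_{ij}}$ and $I_{ij}(\mu)=\sup_u\{u\mu-\Lambda_{ij}(u)\}$. Define the exponent of $P$ and the *loss* of a test by

$$D_N(P)=\inf_{g\in\mathcal G}\sum_{i,j}I_{ij}(g(t_{ij})),\qquad \mathcal L(\phi,P)=\log\beta(\phi,P)+D_N(P). \tag{2.1}$$

We call $P$ *regular*, with *tilt* $\lambda\in\mathbb R^N$, if there is a law $Q\in H_0$ with regression function $g^*\in\mathcal G$ such that

$$\frac{dP}{dQ}\propto\exp\langle\lambda,Y\rangle,\qquad \langle\lambda,g-g^*\rangle\le0\quad\text{for all }g\in\mathcal G. \tag{2.2}$$

This is the first order condition for the minimum in (2.1). It holds if the minimum is attained at $g^*$ and the equations $\Lambda_{ij}'(-\lambda_{ij})=g^*(t_{ij})$ have solutions in the interior of the domain of $\Lambda_{ij}$, with $0<\Lambda_{ij}''(-\lambda_{ij})\le\bar\sigma^2$. Indeed, in this case $I_{ij}'(g^*(t_{ij}))=-\lambda_{ij}$. Some results require $Q$ to be sub-Gaussian, that is

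$$E_Q\exp\{u(Y_{ij}-E_QY_{ij})\}\le\exp(vu^2/2)\qquad\text{for all }u\in\mathbb R\text{ and all }i,j. \tag{2.3}$$

Smoothness is measured in the Hölder–Zygmund norm

$$\|f\|_s=\sup_\nu 2^{|\nu|(s+d/2)}\Big|\int f\psi_\nu\Big|,\qquad s>0.$$

Here $(\psi_\nu)$ is an orthonormal boundary corrected Daubechies basis of regularity larger than $\max(s,1)$, and $|\nu|$ is the level of $\psi_\nu$. Scaling functions are counted in the lowest level. For noninteger $s$ this norm is equivalent to the Hölder norm [see Giné and Nickl (2016), Section 4.3]. Finally, let $l_*$ be the largest integer with $2^{l_*(2s+d)}\le N$, and put

$$R_N=\begin{cases}\sqrt N& s>d/2,\\ \sqrt N\log N& s=d/2,\\ N^{d/(2s+d)}& s<d/2.\end{cases}$$

### 2.1 A test for arbitrary designs

Suppose that $\mathcal G$ is a closed convex subset of $\{g:\|g\|_s\le L\}$. Let $\Pi_l$ be the orthogonal projection of $\mathbb R^N$ onto the vectors $(p_i(t_{ij}))$, where $p_1,\dots,p_k$ are piecewise polynomials of degree at most $\lfloor s\rfloor$ on the dyadic cubes of side $2^{-l}$.

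If $s<d/2$, put $m=l_*$. If $s\ge d/2$, let $m$ be the smallest integer with $2^{md}\ge N$ and replace $\Pi_m$ by the identity. The test $\phi_N^\circ$ rejects if

$$\min_{g\in\mathcal G}\sum_{l=0}^m2^{-ls}\|\Pi_l(Y-g)\|>\frac{\bar\sigma}{\alpha}\sum_{l=0}^m2^{-ls}\sqrt{\operatorname{rank}\Pi_l}. \tag{2.4}$$

The left side is the value of a convex program. Checking residuals at all scales is a familiar idea [see e.g. Davies and Kovac (2001)].

**Theorem 2.1.** *Let $N\ge2$ and let the design points be arbitrary.*

*(i) If $P$ is regular with tilt $\lambda$, then the infimum of $\mathcal L(\phi,P)$ over all level $\alpha$ tests is at most $C_\alpha(1+\bar\sigma\|\lambda\|)$ in absolute value.*

*(ii) The test (2.4) has level $\alpha$. Let $P$ be regular with tilt $\lambda_{ij}=\lambda_i(t_{ij})$, where $\|\lambda_i\|_s\le B$. If $s<d/2$, assume also (2.3). Then*

$$\beta(\phi_N^\circ,P)\le\exp\{-D_N(P)+CR_N\},$$

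*where $C$ depends only on $\alpha,s,d,k,L,B,\bar\sigma,v$ and the wavelet basis.*

*(iii) Let $k=2$, let both designs be the same regular grid, and fix $g\in\mathcal G$ and $B>0$. There is a constant $c>0$ with the following property for large $N$. For every level $\alpha$ test $\phi$ there is a function $w$ with $\|w\|_s\le B$ and $\int w^2\ge c$ such that $\mathcal L(\phi,P)\ge cR_N$, where $P$ has normal errors of variance $\bar\sigma^2$ and regression functions $g\pm\bar\sigma^2w$. This alternative is regular with tilt $(w,-w)$.*

Part (i) is a version of Stein's lemma and identifies the benchmark. For $s>d/2$ the loss of (2.4) has the same order of magnitude as the bound for a test which knows the alternative. For $s\le d/2$ no test has this property uniformly over the alternatives. Note that (2.4) does not depend on $B$.

**Remark 2.2.** The condition on the tilt can be checked without reference to the design. Suppose that the $\varepsilon_{ij}$ have a common law whose support is unbounded in both directions. Let $\Lambda$ be its cumulant function and $I$ the conjugate of $\Lambda$, and assume $\sigma_i^2\Lambda''\le\bar\sigma^2$ everywhere. Then $P$ is regular, (2.3) holds with $v=\bar\sigma^2$, and

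$$\lambda_i=-\sigma_i^{-1}I'\big((g^*-g_i)/\sigma_i\big).$$

Thus $\|\lambda_i\|_s$ is bounded independently of the design if $\|g_i\|_s$ and $\|\sigma_i\|_s$ are finite and $\inf\sigma_i>0$. For binary responses $\lambda_i=\operatorname{logit}g_i-\operatorname{logit}g^*$, and the same conclusion holds if all curves stay away from 0 and 1.

For normal errors the law $Q$ is again normal. In general its standardized errors are not identically distributed, and the lower bounds refer to tests which keep their level at this law.

### 2.2 The exact minimax loss

Now let $d=1$, $k=2$, and take the designs of Dette and Neumeyer (2001):

$$\frac{n_i}N=\kappa_i+O\Big(\frac1N\Big),\qquad\int_0^{t_{ij}}r_i(t)\,dt=\frac j{n_i}, \tag{2.5}$$

with $\kappa_i\in(0,1)$ and positive Lipschitz densities $r_i$ on $[0,1]$. In this subsection $\mathcal G$ is any convex set which is bounded in the Lipschitz norm.

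Let $Q=Q_N\in H_0$ satisfy (2.3) and have variances $\sigma_i^2(t_{ij})$, where $\sigma_1,\sigma_2$ are fixed positive continuous functions. For a function $w$ define the alternative $P_w$ by

$$\frac{dP_w}{dQ}\propto\exp\langle\lambda^w,Y\rangle,\qquad\lambda^w_{ij}=(-1)^{i-1}\frac{w(t_{ij})}{\kappa_ir_i(t_{ij})},$$

and put

$$\tau^2=\frac{\sigma_1^2}{\kappa_1r_1}+\frac{\sigma_2^2}{\kappa_2r_2}.$$

The form of $\lambda^w$ is the first order condition for minimizing $\sum_i\kappa_ir_iI_i$ at each point $t$. Thus the $P_w$ are the alternatives for which $Q$ is asymptotically the closest null law. For normal errors, $P_w$ has the variances of $Q$ and $g_1-g_2=\tau^2w$, and

$$\frac{D_N(P_w)}N\to\frac12\int\frac{(g_1-g_2)^2}{\tau^2}. \tag{2.6}$$

Let $\bar Y_i$ be the step function equal to $Y_{ij}$ on $(t_{i,j-1},t_{ij}]$, where $t_{i0}=0$, as in Gasser and Müller (1979). Put $b_l=B\sqrt N2^{-l(s+1/2)}$ and $\bar m=l_*+\lceil\log\log N\rceil$. We propose the statistic

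$$U_N(Y)=\sum_{|\nu|\le\bar m}\log\cosh(b_{|\nu|}X_\nu),\qquad X_\nu=\sqrt N\int\psi_\nu\,(\bar Y_1-\bar Y_2). \tag{2.7}$$

To calibrate it, divide $[0,1]$ into $\lceil\log N\rceil$ equal intervals. In each interval, arrange the observations of group $i$ in disjoint pairs $(Y',Y'')$, omitting at most one. Let $\hat\sigma_i^2$ on this interval be the average of $\min\{(Y'-Y'')^2/2,\log N\}$. Let $\hat q$ be the conditional $(1-\alpha)$-quantile of $U_N(Y^*)$, where $Y^*_{ij}=\hat\sigma_i(t_{ij})\xi_{ij}$ with independent standard normal $\xi_{ij}$. For fixed $\eta>0$ the test $\phi_N^*$ rejects if

$$U_N(Y)>(1+\eta)\hat q. \tag{2.8}$$

It depends only on $\alpha,\eta,s,B$, the basis and the design.

Finally, for a Brownian motion $\mathbb W$, let $\Gamma_N$ be the $(1-\alpha)$-quantile of

$$\bar U_N=\sum_\nu\log\cosh(b_{|\nu|}G_\nu),\qquad G_\nu=\int_0^1\psi_\nu\tau\,d\mathbb W.$$

**Theorem 2.3.** *Under the assumptions of this subsection, the following holds for all $s>0$ and $B>0$.*

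*(i) Every sequence of tests with $\limsup E_Q\phi_N\le\alpha$ satisfies*

$$\sup_{\|w\|_s\le B}\mathcal L(\phi_N,P_w)\ge(1-o(1))\Gamma_N.$$

*(ii) The test (2.8) satisfies $\limsup E_Q\phi_N^*\le\alpha$ and*

$$\sup_{\|w\|_s\le B}\mathcal L(\phi_N^*,P_w)\le(1+\eta+o(1))\Gamma_N.$$

*(iii) We have $\Gamma_N\asymp R_N$. If $s>1/2$, then $\Gamma_N/\sqrt N$ converges to the $(1-\alpha)$-quantile of*

$$\zeta=B\sum_\nu2^{-|\nu|(s+1/2)}|G_\nu|.$$

*If $s\le1/2$, then $\Gamma_N\sim E\bar U_N$, which does not depend on $\alpha$.*

**Remark 2.4.** The competitors in (i) may use the common curve, the variance functions and the error laws of $Q$. By (ii) this knowledge is of no value, even for the constant in the second term.

The reason is a cancellation. As in Ingster's lower bounds, we mix over wavelet coefficients with random signs. The error law enters the likelihood ratio of $P_w$ only through its normalizing constant, which is essentially $e^{-D_N(P_w)}$, and the loss removes this factor. The resulting Bayes statistic is therefore the same for all error laws. The main step of the proof, Lemma 4.3, shows that its worst case performance matches its average performance.

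### 2.3 Generalizations: other families of alternatives and random design

For equal designs the order of the loss can be described without reference to smoothness. Let $\mathcal T\subset\mathbb R^N$ be a nonempty compact symmetric set of tilts which are orthogonal to all $g\in\mathcal G$. For equal designs and any $\mathcal G$, orthogonality holds whenever $\sum_i\lambda_{ij}=0$ for every $j$. For a standard normal vector $\xi$ put

$$\gamma(F)=E\max_{f\in F}|\langle f,\xi\rangle|,\qquad W(\mathcal T)=\inf_F\Big\{\gamma(F)+\max_{\lambda\in\mathcal T}\operatorname{dist}(\lambda,F)^2\Big\},$$

where $F$ runs through the finite nonempty subsets of $\mathcal T\cup\{0\}$. Related combinations of widths and covering quantities occur in universal coding [Mourtada (2023)].

**Theorem 2.5.** *Let $\bar\sigma=1$, and let $\mathcal Q$ consist of the laws in $H_0$ which satisfy (2.3) with $v=1$. Define $P_{Q,\lambda}$ by $dP_{Q,\lambda}/dQ\propto\exp\langle\lambda,Y\rangle$. There are positive constants $c,C$, depending only on $\alpha$, such that*

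$$cW(\mathcal T)-C\le\inf_\phi\sup_{Q\in\mathcal Q,\,\lambda\in\mathcal T}\mathcal L(\phi,P_{Q,\lambda})\le CW(\mathcal T),$$

*where the infimum is over all tests of level $\alpha$ on $\mathcal Q$.*

Next let the $t_{ij}$ be independent with densities $r_i$ on $[0,1]^d$, and let $n_i/N\to\kappa_i\in(0,1)$. The hypothesis now consists of all models with arbitrary design densities whose conditional law, given the design, belongs to $H_0$. Take $\mathcal G$ as in Section 2.1.

For a fixed alternative let $\Lambda_{i,t}$ be the cumulant function of a response in group $i$ at the point $t$, and $I_{i,t}$ its conjugate. Assume $0<\Lambda_{i,t}''\le\bar\sigma^2$ on $\mathbb R$. Assume also that for every $g\in\mathcal G$ the equation $\Lambda'_{i,t}(-\lambda_i^g(t))=g(t)$ has a solution with $\|\lambda_i^g\|_s\le B$, as in Remark 2.2.

**Theorem 2.6.** *Under these assumptions put*

$$D^{\rm r}=\min_{g\in\mathcal G}\Big\{-\sum_{i=1}^k\kappa_i\log\int e^{-I_{i,t}(g(t))}r_i(t)\,dt\Big\}.$$

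*(i) Every sequence of level $\alpha$ tests satisfies $\liminf N^{-1}\log\beta\ge-D^{\rm r}$. The test (2.4) has level $\alpha$ and satisfies $N^{-1}\log\beta\to-D^{\rm r}$.*

*(ii) Let $k=2$, $\kappa_i=1/2$, $r_i\equiv1$ and $\mathcal G=\{g:\|g\|_s\le L\}$. Let the errors be $\mathcal N(0,\sigma^2)$ and $g_1=-g_2\equiv\delta\sigma$ with $\delta>0$. Then*

$$\lim_{L\to\infty}D^{\rm r}=\frac{\delta^2}2-\max_{x\in\mathbb R}\Big\{\log\cosh(\delta x)-\frac{x^2}2\Big\}.$$

*This limit equals $\delta^2/2$, the exponent for equal fixed designs, if and only if $\delta\le1$. It never exceeds $\log2$.*

The limit in (ii) changes its form when the curves are two standard deviations apart. Beyond this point it is cheaper to explain the data by one nonconstant curve together with designs which favour different regions in the two groups.

## 3 Comparison with kernel based tests

We consider the statistics $T_N^{(1)}$ (a difference of variance estimators) and $T_N^{(2)}$ (the ANOVA-type statistic) of Dette and Neumeyer (2001) in their simplest setting. Let $k=2$, $n_1=n_2=n$, $t_{ij}=j/n$, and let the errors be $\mathcal N(0,\sigma^2)$. Assume that $g_1\ne g_2$ are continuous and $(g_1+g_2)/2\in\mathcal G$.

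Let $K$ be a symmetric Lipschitz probability density supported on $[-1,1]$. Let $S$ be the Nadaraya–Watson matrix with bandwidth $h\to0$, $nh\to\infty$. With $Z_j=(Y_{1j}-Y_{2j})/\sqrt2$ the statistics reduce to

$$NT_N^{(1)}=\|Z\|^2-\|Z-SZ\|^2,\qquad NT_N^{(2)}=\|SZ\|^2.$$

Here $D_N/N\to D=M^2/(2\sigma^2)$, where $M^2=\frac14\int(g_1-g_2)^2$. Put $\hat K(\omega)=\int K(u)\cos(\omega u)\,du$.

**Theorem 3.1.** *In this setting, let $\beta_N^{(i)}$ be the type II error of a test which rejects if $T_N^{(i)}>c_N^{(i)}$. Assume that the $c_N^{(i)}$ are nonrandom, tend to 0, and give asymptotic level at most $\alpha$ in the normal model. Then*

*(i) $(\log\beta_N^{(i)}+D_N)/\sqrt N\to\infty$ for $i=1,2$;*

*(ii) $N^{-1}\log\beta_N^{(2)}\to-D$;*

*(iii) $\liminf N^{-1}\log\beta_N^{(1)}\ge-D/(1-\inf\hat K)^2$.*

Thus both tests miss the loss $O(\sqrt N)$ which (2.4) attains for curves of smoothness $s>1/2$. For the Epanechnikov kernel $\hat K(5.76)<-0.086$, so $T_N^{(1)}$ attains less than 85% of the optimal exponent.

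The normal approximation of the type II error in Section 2.4 of Dette and Neumeyer (2001) is here $\Phi(-\sqrt NM/(2\sigma))$, whose exponent is $D/4$. By (ii), it understates the exponent of $T_N^{(2)}$ by a factor of four. This does not contradict their limit theorems, which concern the centre of the distribution.

## 4 Appendix: Proofs

### 4.1 Preliminaries

The letters $c,C$ denote positive constants which may change from line to line. We use the following standard facts.

- Level $l$ of the basis contains of the order of $2^{ld}$ functions. Each has support of diameter $O(2^{-l})$, supremum $O(2^{ld/2})$ and Lipschitz constant $O(2^{l(d/2+1)})$.
- A cube of side $2^{-l}$ meets a bounded number of these supports.
- On such a cube, $f$ is uniformly within $C\|f\|_s2^{-ls}$ of a polynomial of degree at most $\lfloor s\rfloor$.
- Balls of $\|\cdot\|_s$ are compact in the supremum norm.

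Let $Q$ be a product law with mean $g^*\in\mathcal G$. Write $e=Y-g^*$ and $\Psi(\lambda)=\log E_Q\exp\langle\lambda,e\rangle$, and let $P_\lambda$ have density $\exp\{\langle\lambda,e\rangle-\Psi(\lambda)\}$ with respect to $Q$. Then

$$\beta(\phi,P_\lambda)\exp\Psi(\lambda)=E_Q[(1-\phi)\exp\langle\lambda,e\rangle]. \tag{4.1}$$

Substituting $u=-\lambda'_{ij}$ in the definition of $I_{ij}$ for the law $P_\lambda$ gives

$$\sum_{i,j}I_{ij}(g(t_{ij}))=\Psi(\lambda)+\sup_{\lambda'\in\mathbb R^N}\{-\langle\lambda',g-g^*\rangle-\Psi(\lambda-\lambda')\}.$$

Since $\Psi\ge0$, the sum equals $\Psi(\lambda)$ at $g=g^*$. Hence, for every $\lambda'$,

$$0\le\Psi(\lambda)-D_N(P_\lambda)\le\Psi(\lambda-\lambda')+\sup_{g\in\mathcal G}\langle\lambda',g-g^*\rangle. \tag{4.2}$$

In particular $D_N(P_\lambda)=\Psi(\lambda)$ under (2.2). The loss is then the logarithm of the right side of (4.1).

**Lemma 4.1.** *For a finite set $F$ of tilts put $V=\log\{|F|^{-1}\sum_{\lambda\in F}\exp\langle\lambda,e\rangle\}$. For every test $\phi$ and every $x\in\mathbb R$,*

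$$\max_{\lambda\in F}\beta(\phi,P_\lambda)\exp\Psi(\lambda)\ge\exp(x)\{Q(V\ge x)-E_Q\phi\}.$$

**Proof.** The average of (4.1) over $F$ is $E_Q[(1-\phi)\exp V]$. Restrict this expectation to $\{V\ge x\}$. $\square$

### 4.2 Proof of Theorem 2.1

(i) Apply Lemma 4.1 with $F=\{\lambda\}$ and $x=-\bar\sigma\|\lambda\|\sqrt{2/(1-\alpha)}$. Chebyshev's inequality gives $\mathcal L\ge x+\log\{(1-\alpha)/2\}$.

Conversely, consider the test which rejects if $\langle\lambda,Y-g^*\rangle>\bar\sigma\|\lambda\|/\sqrt\alpha$. By (2.2) its statistic has nonpositive mean throughout $H_0$, so the test has level $\alpha$. By (4.1) its loss is at most $\bar\sigma\|\lambda\|/\sqrt\alpha$.

(ii) If $g$ is the true common curve, then $E\|\Pi_l(Y-g)\|\le\bar\sigma\sqrt{\operatorname{rank}\Pi_l}$. Markov's inequality gives the level.

Denote the right side of (2.4) by $q_N$. Since $\operatorname{rank}\Pi_l\le C2^{ld}$,

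$$\sqrt Nq_N\le C\sqrt N\sum_{l\le m}2^{l(d/2-s)}\le CR_N.$$

The ranges of the projections are nested. With $\Pi_{-1}=0$, polynomial approximation yields

$$\|(\Pi_l-\Pi_{l-1})\lambda\|\le\|\lambda-\Pi_{l-1}\lambda\|\le C\sqrt N2^{-ls},\qquad0\le l\le m.$$

Suppose that the test accepts, and let $\hat g$ attain the minimum in (2.4). Then

$$\langle\Pi_m\lambda,Y-\hat g\rangle=\sum_{l=0}^m\langle(\Pi_l-\Pi_{l-1})\lambda,\Pi_l(Y-\hat g)\rangle\le C\sqrt Nq_N\le CR_N.$$

With $\rho=\lambda-\Pi_m\lambda$ we have the identity

$$\langle\lambda,e\rangle=\langle\Pi_m\lambda,Y-\hat g\rangle+\langle\lambda,\hat g-g^*\rangle-\langle\rho,\hat g-g^*\rangle+\langle\rho,e\rangle.$$

The second term is nonpositive by (2.2). If $s\ge d/2$, then $\rho=0$ and (4.1) completes the proof.

If $s<d/2$, then $\|\rho\|^2\le CN2^{-2ms}\le CR_N$. Moreover $\rho$ is orthogonal to the range of $\Pi_m$, and $\|\hat g-g^*\|_s\le2L$. Therefore

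$$|\langle\rho,\hat g-g^*\rangle|\le\|\rho\|\,\|(\hat g-g^*)-\Pi_m(\hat g-g^*)\|\le CN2^{-2ms}\le CR_N.$$

Now (4.1) and (2.3) give $\mathcal L\le CR_N+v\|\rho\|^2/2\le CR_N$.

(iii) Let $Q$ be normal with mean $g$ and variance $\bar\sigma^2$. Let $F$ consist of the tilts $(w,-w)$ with

$$w=B\sum_{|\nu|\le l_*}\pm2^{-|\nu|(s+d/2)}\psi_\nu.$$

These tilts are orthogonal to $\mathcal G$, and $\|w\|_s=B$, $\int w^2\ge c$. The variable of Lemma 4.1 is

$$V=\sum_{|\nu|\le l_*}\log\cosh\big(B\sqrt N2^{-|\nu|(s+d/2)}X'_\nu\big),\qquad X'_\nu=N^{-1/2}\sum_j\psi_\nu(t_{1j})(e_{1j}-e_{2j}).$$

The $X_\nu'$ are centred normal. Their variances tend to $\bar\sigma^2$ uniformly, since $2^{l_*}=o(N^{1/d})$. The factors multiplying $X'_\nu$ are at least $B$, so

$$EV\ge c\sqrt N\sum_{l\le l_*}2^{l(d/2-s)}\ge cR_N.$$

As a function of $e$, $V$ has Lipschitz constant at most $\max_F\|\lambda\|\le C\sqrt N$. The Gaussian Poincaré inequality gives $\operatorname{Var}V\le CN$. For $s\le d/2$ it follows that $Q(V\ge cR_N)\to1$ for small $c$.

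For $s>d/2$, retain one summand from the lowest level and use $\log\cosh x\ge|x|-\log2$. This gives $Q(V\ge c\sqrt N)\ge(1+\alpha)/2$ for small $c$ and large $N$. In both cases Lemma 4.1 applies. $\square$

### 4.3 Proof of Theorem 2.3

Write $J=2^{l_*}$. Then $N\asymp J^{2s+1}$, $J=O(R_N)$ and $b_l\asymp2^{(l_*-l)(s+1/2)}$. Consequently

$$\sum_l2^l\min(b_l,b_l^2)\asymp R_N,\qquad\sum_l2^l\min(1,b_l^2)\le CJ,\qquad\sum_{l>\bar m}2^lb_l^2=o(J). \tag{4.3}$$

Define

$$\tilde\lambda^w_{ij}=(-1)^{i-1}N\int_{t_{i,j-1}}^{t_{ij}}w(t)\,dt,$$

so that $X_\nu=N^{-1/2}\langle\tilde\lambda^{\psi_\nu},Y\rangle$. By (2.5),

$$N(t_{ij}-t_{i,j-1})=\{\kappa_ir_i(t_{ij})\}^{-1}+O(1/N).$$

Hence, uniformly in $\|w\|_s\le B$ and $g\in\mathcal G$,

$$\|\lambda^w-\tilde\lambda^w\|^2\le CN^{1-2\min(s,1/2)}=o(J),\qquad|\langle\tilde\lambda^w,g\rangle|\le C. \tag{4.4}$$

For the second bound, note that the two step functions formed from $g$ differ by $O(1/N)$. From (4.2) with $\lambda'=\tilde\lambda^w$ and from (2.3) we obtain, uniformly in $w$,

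$$D_N(P_w)=\Psi(\lambda^w)+o(J). \tag{4.5}$$

This also proves (2.6).

Let $\mathcal V$ be the set of functions $B\sum_{|\nu|\le\bar m}\pm2^{-|\nu|(s+1/2)}\psi_\nu$. Then $\exp U_N(Y)$ is the average of $\exp\langle\tilde\lambda^w,Y\rangle$ over $w\in\mathcal V$. By (4.4),

$$|U_N(Y)-U_N(e)|\le C. \tag{4.6}$$

Let $U_N'$ be defined like $U_N$, with the weights $\lambda^{\psi_\nu}$ in place of $\tilde\lambda^{\psi_\nu}$.

**Lemma 4.2.** *Assertion (iii) of Theorem 2.3 holds. Moreover, let $e$ be any triangular array of independent centred variables with bounded fourth moments and $\max_{i,j}|\operatorname{Var}e_{ij}-\sigma_i^2(t_{ij})|\to0$. Then, for $U=U_N(e)$ or $U=U_N'(e)$ and every $\epsilon\in(0,1)$,*

$$\limsup P\{U>(1+\epsilon)\Gamma_N\}<\alpha<\liminf P\{U>(1-\epsilon)\Gamma_N\}.$$

**Proof.** Form the $X_\nu$ from $e$, with either choice of weights. Regarded as a step function, the weights of group $i$ approximate $\pm\psi_\nu/(\kappa_ir_i)$ in $L^2$ with error $O(2^{|\nu|}/N)$. Since $2^{\bar m}=o(N)$, the Cauchy–Schwarz inequality gives

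$$\max_{|\nu|,|\nu'|\le\bar m}\Big|\operatorname{Cov}(X_\nu,X_{\nu'})-\int\psi_\nu\psi_{\nu'}\tau^2\Big|\to0. \tag{4.7}$$

The coefficient of each $e_{ij}$ in $X_\nu$ is $O(\sqrt{2^{\bar m}/N})=o(1)$, and $EX_\nu^4\le C$. By Lyapunov's theorem, applied along subsequences, any bounded number of the $X_\nu$ is approximated in law by the corresponding $G_\nu$, uniformly in the choice of indices.

Let $s\le1/2$. The functions $x\mapsto\log\cosh(bx)/\min(b,b^2)$, $b>0$, vanish at 0 and have derivatives bounded by $\max(1,|x|)$. The normal approximation and the fourth moment bound therefore yield

$$E\log\cosh(b_lX_\nu)=E\log\cosh(b_lG_\nu)+o(\min(b_l,b_l^2)),$$

uniformly in $l=|\nu|\le\bar m$. The expectation on the right is of exact order $\min(b_l,b_l^2)$. By (4.3), $E\bar U_N\asymp R_N$ and $EU=E\bar U_N+o(R_N)$.

Within one level, each $X_\nu$ is independent of all but a bounded number of the others. Thus the standard deviation of $U$ is at most

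$$C\sum_l2^{l/2}\min(b_l,b_l^2)=O(\sqrt N)=o(R_N).$$

The same bound holds for $\bar U_N$. Hence $U/E\bar U_N$ and $\bar U_N/E\bar U_N$ tend to 1 in probability, which proves all claims in this case.

Let $s>1/2$. The function $N^{-1/2}\log\cosh(b_lx)$ is bounded by $B2^{-l(s+1/2)}|x|$ and converges to it uniformly. Also $\sum_l2^l2^{-l(s+1/2)}<\infty$. Truncation at a fixed level shows that $U/\sqrt N$ and $\bar U_N/\sqrt N$ converge in law to $\zeta$.

The variable $\zeta$ is the norm of a nonzero centred Gaussian element of $\ell^1$. Its distribution function vanishes at 0, is log-concave, and takes values in $(0,1)$ on $(0,\infty)$. It is therefore continuous and strictly increasing there, and the claims follow. $\square$

**Lemma 4.3.** *Put $A_w=\exp\{\langle\lambda^w,e\rangle-U_N(e)\}$. Uniformly in $\|w\|_s\le B$,*

$$\log E_QA_w\le o(J),\qquad\log E_QA_w^2\le CJ.$$

**Proof.** Fix an integer $a\ge0$ and let $N$ be so large that $l_*+a\le\bar m$ and $l_*\ge 2a$. The constants $C$ below do not depend on $a$. Let $w'$ be the part of the expansion of $w$ with levels at most $l_*+a$, and put $\rho=\lambda^w-\tilde\lambda^{w'}$. Since $\|w-w'\|_\infty\le C2^{-s(l_*+a)}$, (4.4) gives

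$$\|\rho\|^2\le CJ2^{-2sa}+o(J). \tag{4.8}$$

Put $c_\nu=\sqrt N\int w\psi_\nu$, so that $|c_\nu|\le b_{|\nu|}$, and define

$$f_\nu(x)=\frac{\exp(c_\nu x)}{\cosh(b_{|\nu|}x)}\in(0,2].$$

As $\log\cosh\ge0$,

$$A_w\le\exp\langle\rho,e\rangle\prod_{|\nu|\le l_*+a}f_\nu(X_\nu), \tag{4.9}$$

where the $X_\nu$ are formed from $e$. For $a=0$ the product is at most $2^{CJ}$, and the second assertion follows from (2.3).

For the first assertion, divide $[0,1]$ into $J2^{-2a}$ blocks of equal length. Call $\nu$ *good* if $l_*-a\le|\nu|\le l_*+a$ and $X_\nu$ involves observations from one block only. The number of other indices in (4.9) is at most

$$CJ2^{-a}+C(2a+1)J2^{-2a}\le CJ2^{-a}.$$

For these we use $f_\nu\le2$.

For a block $\mathcal B$, let $F_{\mathcal B}$ be the product of $f_\nu(X_\nu)$ over its good indices. These products are independent. For fixed $a$, the number of their factors and the Lipschitz constants of the factors are bounded.

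Choose $t_{\mathcal B}\in\mathcal B$. By (4.7), orthonormality and the continuity of $\tau$, the good $X_\nu$ of this block are asymptotically independent and distributed as $G\sim\mathcal N(0,\tau^2(t_{\mathcal B}))$. Thus, for fixed $\delta\in(0,1]$,

$$E_QF_{\mathcal B}^{1+\delta}=\prod_{\nu\text{ good in }\mathcal B}Ef_\nu(G)^{1+\delta}+o(1),$$

uniformly in $\mathcal B$ and $w$. With $b=b_{|\nu|}$, the symmetry of $G$ gives

$$Ef_\nu(G)=E\frac{\cosh(c_\nu G)}{\cosh(bG)}\le1,$$

$$Ef_\nu(G)^2\le E\frac{\cosh(2bG)}{\cosh^2(bG)}=1+E\tanh^2(bG)\le1+C\min(1,b^2).$$

Hölder's inequality yields

$$Ef_\nu^{1+\delta}\le(Ef_\nu)^{1-\delta}(Ef_\nu^2)^\delta\le\exp\{C\delta\min(1,b^2)\}.$$

By (4.3), therefore, $\sum_{\mathcal B}\log E_QF_{\mathcal B}^{1+\delta}\le C\delta J+o(J)$.

Now apply Hölder's inequality to (4.9) with exponents $(1+\delta)/\delta$ and $1+\delta$. Using (2.3) and (4.8) we obtain

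$$\log E_QA_w\le CJ\big(2^{-a}+\delta+\delta^{-1}2^{-2sa}\big)+o(J).$$

Choose $\delta=2^{-sa}$, let $N\to\infty$ and then $a\to\infty$. $\square$

**Proof of Theorem 2.3 (i).** Apply Lemma 4.1 to $F=\{\lambda^w:w\in\mathcal V\}$, for which $V=U_N'(e)$. Take $x=(1-\epsilon)\Gamma_N$. By Lemma 4.2 the factor $Q(V\ge x)-E_Q\phi_N$ has a positive lower limit. The assertion follows from (4.5), because $\epsilon$ is arbitrary. $\square$

**Proof of Theorem 2.3 (ii).** Fix $\epsilon>0$. There is a $\delta>0$ such that, for large $N$,

$$|\hat q/\Gamma_N-1|\le\epsilon\quad\text{on}\quad\Omega=\Big\{\max_i\|\hat\sigma_i^2-\sigma_i^2\|_\infty\le\delta\Big\}.$$

Otherwise there would be a subsequence of normal arrays, with variances converging uniformly to the $\sigma_i^2$, which contradicts Lemma 4.2.

We have $E_Q\hat\sigma_i^2\to\sigma_i^2$ uniformly, by the continuity of $\sigma_i$, the Lipschitz property of $g^*$ and the bound on the fourth moments. Each value of $\hat\sigma_i^2$ is an average of at least $cN/\log N$ independent variables in $[0,\log N]$. Hoeffding's inequality gives, for large $N$,

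$$Q(\Omega^c)\le\exp(-cN/\log^3N).$$

For small $\epsilon$, the assertion about the level now follows from (4.6) and Lemma 4.2.

Since $\hat\sigma_i^2\le\log N$, Markov's inequality and (4.3) show that $\hat q\le CR_N\log N$ for every sample. On the acceptance region, (4.6) gives

$$\exp\langle\lambda^w,e\rangle\le CA_w\exp\{(1+\eta)\hat q\}.$$

Splitting (4.1) according to $\Omega$, we obtain

$$\beta(\phi_N^*,P_w)\exp\Psi(\lambda^w)\le C\exp\{(1+\eta)(1+\epsilon)\Gamma_N\}\,E_QA_w+\exp(CR_N\log N)\{E_QA_w^2\;Q(\Omega^c)\}^{1/2}.$$

The second term tends to 0 uniformly in $w$, by Lemma 4.3 and because $R_N\log N=o(N/\log^3N)$. In the first term $\log E_QA_w\le o(\Gamma_N)$. Now use (4.5) and let $\epsilon\to0$. $\square$

### 4.4 Proof of Theorem 2.5

We use three known inequalities, all with universal constants.

(a) If $e$ has independent centred coordinates satisfying (2.3) with $v=1$, then $E\max_F|\langle f,e\rangle|\le C\gamma(F)$. This is Talagrand's comparison theorem.

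(b) If $F$ has $p$ points at mutual distances at least $r$, then $\gamma(F)\ge cr\sq{\log p}$. This is Sudakov's inequality.

(c) If $\gamma(F)>0$, then $P\{\max_F|\langle f,\xi\rangle|\le t\gamma(F)\}\le Ct$ for all $t>0$.

See Ledoux and Talagrand (1991), Chapters 3 and 12, for (a) and (b), and Latała (1999) for (c). All alternatives in the theorem are regular.

For the upper bound, reject if $\max_F|\langle f,Y\rangle|>C\gamma(F)/\alpha$. By orthogonality $\langle f,Y\rangle=\langle f,e\rangle$, so (a) gives the level. Approximating $\lambda$ by the nearest $f\in F$ in (4.1) and using (2.3) yields

$$\mathcal L\le C\gamma(F)/\alpha+\operatorname{dist}(\lambda,F)^2/2.$$

For the lower bound let $Q$ have standard normal errors. Put $F_1=\{0\}$ and $\rho_p=\max_{\mathcal T}\operatorname{dist}(\lambda,F_p)$. Obtain $F_{p+1}$ by adding to $F_p$ a point which attains this maximum. For a constant $A$, chosen below, let $p$ be the first index with $\rho_p^2\le A\log(p+1)$.

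If $p=1$, then $W(\mathcal T)\le A\log2$. Lemma 4.1 for a pair $\pm\lambda$ gives a loss of at least $\log(1-\alpha)$, which suffices.

If $p\ge2$, the points of $F_p$ have mutual distances at least $\rho_{p-1}>\sqrt{A\log p}$. By (b),

$$\gamma(F_p)\ge c\sqrt A\log p.$$

Apply Lemma 4.1 to the nonzero points of $F_p$ and their negatives. By (c), the maximal loss is at least

$$c_\alpha\gamma(F_p)-\log(2p)+\log\{(1-\alpha)/2\}.$$

For sufficiently large $A=A(\alpha)$ this exceeds $c_\alpha\gamma(F_p)/2-C$. Finally $\rho_p^2\le2A\log p\le C\gamma(F_p)$, and hence $W(\mathcal T)\le C\gamma(F_p)$. $\square$

### 4.5 Proof of Theorem 2.6

(i) Put $A_i(g)=\int\exp\{-I_{i,t}(g(t))\}r_i(t)\,dt$. Since $I_{i,t}'(g(t))=-\lambda_i^g(t)$ and $\mathcal G$ is convex,

$$|I_{i,t}(g(t))-I_{i,t}(\tilde g(t))|\le C\|g-\tilde g\|_\infty\qquad(g,\tilde g\in\mathcal G).$$

In particular the minima defining $D_N$ and $D^{\rm r}$ are attained.

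Given any design, the alternative is regular and satisfies (2.3) with $v=\bar\sigma^2$. Theorem 2.1 (ii) applies conditionally, with a constant which does not depend on the design. It gives the level. For a finite $\epsilon$-net $\mathcal G_\epsilon$ of $\mathcal G$ in the supremum norm it also gives

$$\beta\le\exp(CR_N)\,E\exp(-D_N)\le\exp(CR_N+CN\epsilon)\sum_{g\in\mathcal G_\epsilon}\prod_iA_i(g)^{n_i}.$$

Letting $N\to\infty$ and then $\epsilon\to0$ proves $\limsup N^{-1}\log\beta\le-D^{\rm r}$.

Conversely, fix $g\in\mathcal G$. Let $Q$ have design densities $r_i(t)\exp\{-I_{i,t}(g(t))\}/A_i(g)$. Let its response laws be those of the alternative, tilted by $-\lambda_i^g(t)$. This model belongs to the hypothesis, and

$$\frac{dP}{dQ}=\prod_iA_i(g)^{n_i}\cdot\exp\Big\{\sum_{i,j}\lambda_i^g(t_{ij})(Y_{ij}-g(t_{ij}))\Big\}.$$

Under $Q$ the sum has mean 0 and variance $O(N)$. As in the proof of Theorem 2.1 (i), every level $\alpha$ test satisfies

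$$\log\beta\ge\sum_in_i\log A_i(g)-C\sqrt N.$$

Now optimize over $g$.

(ii) Here $I_{i,t}(\sigma x)=(x\mp\delta)^2/2$, and

$$\sqrt{A_1A_2}\le\frac{A_1+A_2}2\le\max_x\,\exp\{-(x^2+\delta^2)/2\}\cosh(\delta x).$$

Let $x_0$ be a maximizer. Equality holds throughout for the function equal to $\sigma x_0$ on one half of the cube and to $-\sigma x_0$ on the other. This function is almost everywhere the limit of smooth functions, each of which lies in $\mathcal G$ for large $L$. Dominated convergence proves the formula.

The maximum in the formula vanishes if and only if $\delta\le1$, because $\log\cosh y\le y^2/2$ with asymptotic equality at 0. The choice $x=\delta$ gives the bound $\log2$. $\square$

### 4.6 Proof of Theorem 3.1

Write $\theta=EZ$. Then $D_N=\|\theta\|^2/(2\sigma^2)$ and $\|\theta\|^2/N\to M^2$. If a test accepts with probability $p$ under $\mathcal N(z,\sigma^2I)$, the Neyman–Pearson lemma gives

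$$\beta\ge\Phi\big(\Phi^{-1}(p)-\|\theta-z\|/\sigma\big). \tag{4.10}$$

The row and column sums of $S$ are bounded, and hence so is its operator norm. For every continuous $f$, both $\|Sf-f\|$ and $\|S^Tf-f\|$ are $o(\sqrt N)$, since the boundary strips contain only $O(nh)$ points.

(i) Write $NT_N^{(i)}=Z^TAZ$ with $A$ symmetric and of bounded norm. On every fixed finite-dimensional space of polynomials, $f^TAf\ge\|f\|^2/2$ for large $N$. Thus the number of eigenvalues of $A$ which are at least $1/2$ tends to infinity.

Under the hypothesis, $Z^TAZ$ is therefore a sum of independent $\chi^2_1$ variables with bounded weights and diverging variance. It is asymptotically normal after standardization. Intervals of bounded length consequently have probabilities tending uniformly to 0.

For fixed $x>0$, a shift of $Z$ by $z=x\sigma\theta/\|\theta\|$ changes $Z^TAZ$ by $O_P(1)$. The acceptance probability at $z$ is thus at least $1-\alpha-o(1)$. Now (4.10) yields

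$$\log\beta_N^{(i)}\ge-D_N+\{x+\Phi^{-1}(1-\alpha)-o(1)\}\|\theta\|/\sigma,$$

and $x$ is arbitrary.

(ii) On the acceptance region, $\langle S^T\theta,Z\rangle\le\|\theta\|\,\|SZ\|=o(N)$. Under the alternative this linear statistic is normal, with mean $(1+o(1))\|\theta\|^2$ and variance $(1+o(1))\sigma^2\|\theta\|^2$. Hence $\log\beta_N^{(2)}\le-(1+o(1))D_N$. Part (i) gives the reverse inequality.

(iii) If $\inf\hat K=0$, the claim follows from (i). Otherwise choose $\omega$ with $\hat K(\omega)<0$ and put $\chi=(1-\hat K(\omega))^2-1>0$. Let $u_j$ be proportional to $\cos(\omega j/(nh))$, with $\|u\|=\|\theta\|$. Riemann sums give

$$\|Su-\hat K(\omega)u\|=o(\sqrt N),\qquad\langle u,\theta\rangle=o(N).$$

For white noise $e$ we have $E\|Se\|^2=O(1/h)=o(N)$. Hence, under $\mathcal N(a\theta+bu,\sigma^2I)$,

$$T_N^{(1)}\to M^2(a^2-\chi b^2)\quad\text{in probability}.$$

If $a^2<\chi b^2$, the acceptance probability tends to 1, and (4.10) gives

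$$\liminf N^{-1}\log\beta_N^{(1)}\ge-D\{(1-a)^2+b^2\}.$$

The infimum of the expression in braces under this constraint is $1/(1+\chi)$. Optimizing over $\omega$ completes the proof. $\square$

## References

I.A. Canay, T. Otsu (2012). Hodges–Lehmann optimality for testing moment conditions. J. Econometrics 171, 45–53.

H. Chernoff (1956). Large-sample theory: parametric case. Ann. Math. Statist. 27, 1–22.

I. Csiszár (1975). I-divergence geometry of probability distributions and minimization problems. Ann. Probab. 3, 146–158.

P.L. Davies, A. Kovac (2001). Local extremes, runs, strings and multiresolution. Ann. Statist. 29, 1–65.

M.A. Delgado (1993). Testing the equality of nonparametric regression curves. Statist. Probab. Lett. 17, 199–204.

H. Dette, N. Neumeyer (2001). Nonparametric analysis of covariance. Ann. Statist. 29, 1361–1400. (Section numbers refer to the manuscript of July 24, 2000.)

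T. Gasser, H.-G. Müller (1979). Kernel estimation of regression functions. Lecture Notes in Math. 757, 23–68.

E. Giné, R. Nickl (2016). Mathematical Foundations of Infinite-Dimensional Statistical Models. Cambridge University Press.

E. Guerre, P. Lavergne (2005). Data-driven rate-optimal specification testing in regression models. Ann. Statist. 33, 840–870.

P. Hall, J.D. Hart (1990). Bootstrap test for difference between means in nonparametric regression. J. Amer. Statist. Assoc. 85, 1039–1049.

K.V. Harsha, J. Ravi, T. Koch (2022). Second-order asymptotics of Hoeffding-like hypothesis tests. Proc. IEEE Information Theory Workshop.

W. Hoeffding (1965). Asymptotically optimal tests for multinomial distributions. Ann. Math. Statist. 36, 369–401.

Yu.I. Ingster, I.A. Suslina (2003). Nonparametric Goodness-of-Fit Testing Under Gaussian Models. Springer, New York.

W.C.M. Kallenberg, S. Kourouklis (1992). Hodges–Lehmann optimality of tests. Statist. Probab. Lett. 14, 31–38.

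Y. Kitamura (2001). Asymptotic optimality of empirical likelihood for testing moment restrictions. Econometrica 69, 1661–1672.

R. Latała (1999). On the equivalence between geometric and arithmetic means for log-concave measures. In: Convex Geometric Analysis, MSRI Publ. 34, 123–127.

M. Ledoux, M. Talagrand (1991). Probability in Banach Spaces. Springer, Berlin.

J. Mourtada (2023). Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279.

N. Neumeyer, H. Dette (2003). Nonparametric comparison of regression curves: an empirical process approach. Ann. Statist. 31, 880–920.

Neyman-orthogonal kernel tests for equality of regression functions with implications for causal inference (2026). arXiv:2612.25940.

V. Strassen (1962). Asymptotische Abschätzungen in Shannons Informationstheorie. Trans. Third Prague Conf. Information Theory, 689–723.

S. Watanabe (2018). Second-order optimal test in composite hypothesis testing. Proc. Int. Symp. Information Theory and Its Applications.

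S.G. Young, A.W. Bowman (1995). Non-parametric analysis of covariance. Biometrics 51, 920–931.

S. Zhu, B. Chen, Z. Chen, P. Yang (2021). Asymptotically optimal one- and two-sample testing with kernels. IEEE Trans. Inform. Theory 67, 2074–2092.
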